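\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ea}{\epsilon_{\mathrm{app}}}

\title{One Vector per Update: Round-Optimal Federated Natural Policy Gradient without Fisher Non-Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated natural policy gradient (FedNPG) uploads a $d\times d$ Fisher matrix at every policy update. FedNPG-ADMM uploads only vectors, but its guarantee concerns stationary points and requires a uniformly positive definite Fisher matrix. Without that assumption, computing each direction from vector messages leads to $\cO(\epsilon^{-3})$ communication rounds for a globally $\epsilon$-optimal policy, against $\cO(\epsilon^{-2})$ rounds with matrices. We close this gap for general smooth policy classes, under standard approximation and coverage conditions. Our algorithm exchanges one $d$-dimensional vector per update and needs $\cO(\frac{1}{(1-\gamma)^2\epsilon^2})$ rounds, with a linear speedup in samples. It never computes a natural gradient. Instead it keeps the \emph{sum} of the regression residuals small, which is possible however ill-conditioned the Fisher matrices are and however fast they change. We also prove that in high dimension every protocol needs $\Omega(\frac{1}{(1-\gamma)^2\epsilon^2})$ rounds to find near-optimal parameters, even with unlimited local computation and messages of any polynomial length. Uploading Fisher matrices therefore does not improve the worst-case order of the round complexity.
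\end{abstract}

\section{Introduction}

Natural policy gradient (NPG) \cite{kakade} underlies trust-region methods in reinforcement learning \cite{trpo}. Its main theoretical strength is a global guarantee. For a smooth policy class, $\cO(\epsilon^{-2})$ updates give an $\epsilon$-optimal policy up to an approximation error, and the bound does not involve the smallest eigenvalue of the Fisher matrix \cite{agarwal}.

In federated reinforcement learning, $N$ agents train one policy through a server and keep their trajectories to themselves. Each NPG direction then solves a least-squares problem whose data are spread over the agents. Solving it at the server costs each agent $\cO(d^2)$ uploaded numbers, where $d$ is the number of parameters.

Lan, Wang, Anderson, Brinton and Aggarwal \cite{lan} proposed to take a single warm-started ADMM step per policy update, which costs $\cO(d)$ numbers. Their analysis argues that this step tracks the moving NPG direction. It assumes that the Fisher matrix is at least $\mu_F\mathbf I$ at every parameter, has constants polynomial in $1/\mu_F$, and concludes with stationarity. The same assumption supports the fast global rates of \cite{liu,mondal}. However, it fails for softmax policies as they become deterministic, and it removes the ill-conditioning that motivates NPG. Other federated work treats tabular and log-linear policies \cite{yang} or sketches the uplink \cite{air}. For general smooth policies with no such eigenvalue bound, the best vector-only guarantee that we know comes from an accelerated inner solver, and it is $\cO(\epsilon^{-3})$ rounds. This leaves the following question:

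{\em\textbf{Can one vector per policy update retain the conditioning-free global guarantee of NPG, and can longer messages save any rounds?}}

We show that one vector suffices and that longer messages do not help in the worst case. Our contributions are:
\begin{enumerate}[leftmargin=*]
\item We introduce FedNPG with residual feedback (FedNPG-RF). It uses one exchange of $d$-dimensional vectors per update, forms no matrix, and solves no linear system.
\item We prove global optimality in $\cO(\frac{1}{(1-\gamma)^2\epsilon^2})$ rounds with $\tO(\frac{d}{N\epsilon^4})$ samples per agent. The Fisher matrices may be singular, and the agents may cover different parts of the state space.
\item If agents can restart from stored states, the number of rounds depends only logarithmically on the coverage coefficient.
\item We prove a matching lower bound for all randomized protocols. It holds even when agents upload Fisher matrices or any other messages of polynomial length.
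\end{enumerate}

Several ideas that we use have earlier sources. The regret lemma for NPG is due to Agarwal et al.\ \cite{agarwal}. That KL-regularized policy iteration depends on averaged errors was exploited in \cite{vieillard,lazic}, in the latter through experience replay. Our choice of direction is Blackwell's approachability strategy \cite{blackwell}, and can be viewed as error feedback \cite{karimireddy} in function space. The restart variant uses the capped exponential weights of MadaBoost \cite{mada}; exponential weights on stored state-action pairs also appear in primal-dual planning with linear features \cite{neu}. Our lower bound combines the chain idea of \cite{carmon} with hidden pointer chasing \cite{nw,assadi}. Unlike the multi-round bounds of \cite{arjevani,sunhong}, it does not restrict the iterates to a linear span.

\section{Background}

\paragraph{Markov Decision Process:}
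We consider an MDP with countably many states, finitely many actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. No bound depends on the number of states. A policy $\pi_\theta$, $\theta\in\R^d$, has expected discounted return $J(\theta)$ and advantage function $A_\theta$. For a state-action pair $z=(s,a)$, the score is $\psi_\theta(z)=\nabla_\theta\log\pi_\theta(a|s)$. Let $\pi^\star$ be an optimal policy, with return $J^\star$ and normalized discounted state-action visitation measure $\nu^\star$. The performance difference lemma \cite{kl} states that
\begin{equation}\label{eq:pdl}
(1-\gamma)\big(J^\star-J(\theta)\big)=\E_{\nu^\star}[A_\theta].
\end{equation}

Stop a rollout at time $t$ with probability $(1-\gamma)\gamma^t$ and divide its last reward by $1-\gamma$. This gives an unbiased estimate of a value or an action value. The difference of two such estimates is an unbiased estimate $\widehat A_\theta(z)$ with $|\widehat A_\theta(z)|\le\frac1{1-\gamma}$. We count it as one \emph{sample}.

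\paragraph{Natural Policy Gradient (NPG):}
The \emph{residual} of a direction $y$ at $\theta$ is the function
\begin{equation}
f_{\theta,y}(z)=A_\theta(z)-\ip{\psi_\theta(z)}{y}.
\end{equation}
Given a state-action distribution $\nu$, write $\|f\|_\nu^2=\E_\nu[f^2]$. NPG updates
\begin{equation}\label{eq:npg}
\theta^{k+1}=\theta^k+\eta y^k,\qquad y^k\in\mathop{\arg\min}_{\|y\|\le W}\|f_{\theta^k,y}\|_\nu^2 .
\end{equation}
The quadratic form in this regression is given by $\mathbf H=\E_\nu[\psi\psi^\top]$, which we call the Fisher matrix under $\nu$. We keep $\nu$ fixed. It plays the role of the exploratory distribution in \cite{agarwal}; see also \cite{beyond} for a regression distribution that is decoupled from the current policy.

\paragraph{Federated NPG:}
The agents share the dynamics and rewards. Agent $i$ can draw pairs from its own distribution $\nu_i$ and continue from them with the current policy. For example, it can run the initial policy from its own start distribution for a geometric time and then switch policies. We set $\nu=\frac1N\sum_i\nu_i$. In one \emph{round}, every agent uploads a message and the server then broadcasts a reply. In standard FedNPG, agent $i$ uploads estimates of $\E_{\nu_i}[\psi\psi^\top]$ and $\E_{\nu_i}[A\psi]$, and the server solves \eqref{eq:npg}.

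\paragraph{Bottleneck of Direction Tracking:}
The analysis in \cite{agarwal} uses $\cO(\epsilon^{-2})$ updates, each with excess regression loss $\cO(\epsilon^2)$. Without strong convexity, accelerated projected gradient descent reaches this loss in $\cO(1/\epsilon)$ vector exchanges, which gives $\cO(\epsilon^{-3})$ rounds in total. The usual warm-start argument is unavailable, because a small change in an ill-conditioned regression can move its solution a long way.

\section{FedNPG via Residual Feedback}

Write $f_k=f_{\theta^k,y^k}$ and $\psi_k=\psi_{\theta^k}$. The residuals enter the NPG guarantee only through their sum
\begin{equation}
e_k=f_1+\dots+f_k,\qquad e_0=0
\end{equation}
(Lemma \ref{lem:regret}). Each $f_k$ may therefore be large, provided that later residuals cancel it. To arrange this, we choose $y^k$ to minimize the correlation of $f_k$ with $e_{k-1}$. This objective is linear in $y$, and its minimizer over $\|y\|\le W$ is
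\begin{equation}\label{eq:rule}
y^k=W\frac{m^k}{\|m^k\|},\qquad m^k=\E_\nu[e_{k-1}\psi_k]=\frac1N\sum_{i=1}^N\E_{\nu_i}[e_{k-1}\psi_k].
\end{equation}
The server thus needs one vector from each agent. If some admissible direction has zero residual, then the minimal correlation is at most zero. In that case $\|e_k\|_\nu^2$ grows at most linearly in $k$, so the average residual $e_K/K$ has norm $\cO(1/\sqrt K)$.

\textbf{Remark}: The function $e_k$ accumulates past violations, as the dual variables of FedNPG-ADMM do. The difference is that it is indexed by state-action pairs and is mapped into $\R^d$ by the \emph{current} score. An old error can then be corrected even after the Fisher matrix has changed completely. The vector $y^k$ need not be close to a natural gradient at any iteration.

Algorithm \ref{alg} represents $e_k$ by a local buffer of sampled residuals.

\begin{algorithm}[ht]
\caption{FedNPG-RF}\label{alg}
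\begin{algorithmic}[1]
\REQUIRE Radius $W$; step size $\eta$; batch size $b$; initial $\theta^1$; empty buffers $\mathcal D_1,\dots,\mathcal D_N$.
\FOR{$k=1,\dots,K$}
\STATE $\rhd$ Agent upload
\STATE Agent $i$ rounds and uploads $\widehat m_i^k=\frac1b\sum_{(z,\lambda)\in\mathcal D_i}\lambda\,\psi_k(z)\in\R^d$.
\STATE $\rhd$ Server update
\STATE Average the uploads into $\widehat m^k$ and broadcast $y^k=W\widehat m^k/\|\widehat m^k\|$ (or $0$ if $\widehat m^k=0$).
\STATE $\rhd$ Agent update
\STATE Agent $i$ draws $b$ pairs $z\sim\nu_i$ and adds each $\big(z,\ \widehat A_{\theta^k}(z)-\ip{\psi_k(z)}{y^k}\big)$ to $\mathcal D_i$.
\STATE All parties set $\theta^{k+1}=\theta^k+\eta y^k$.
\ENDFOR
\ENSURE $\widehat\theta$ drawn uniformly from $\theta^1,\dots,\theta^K$.
\end{algorithmic}
\end{algorithm}

\paragraph{Variant with Restarts:}
Suppose that agents can restart rollouts from stored pairs. Agent $i$ then draws $b$ \emph{anchors} $z\sim\nu_i$ once and gives each a multiplier $\lambda_z=0$. For parameters $C,\alpha,\beta$, lines 3 and 7 become
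\begin{equation}\label{eq:anchor}
\widehat m_i^k=\frac1b\sum_z\min\{e^{\lambda_z},C\}\,\psi_k(z),\qquad
\lambda_z\leftarrow\lambda_z+\beta\big(\widehat A_{\theta^k}(z)-\ip{\psi_k(z)}{y^k}-5\alpha\big),
\end{equation}
with a fresh advantage estimate at every anchor in every round. The weights concentrate on the anchors where the updates have fallen furthest behind.

\section{Convergence Analysis}

The first assumption is the smoothness condition of \cite{lan}. The second consists of approximation and coverage conditions of the kind used for NPG in \cite{agarwal}.

\begin{assumption}\label{as:smooth}
For all $\theta,\theta'$ and $z$, we have $\|\psi_\theta(z)\|\le G$ and $\|\psi_\theta(z)-\psi_{\theta'}(z)\|\le M\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}\label{as:approx}\
\begin{enumerate}[leftmargin=*]
\item For every $\theta$, some $w$ with $\|w\|\le W$ satisfies $\|f_{\theta,w}\|_\nu\le\ea$.
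\item The agents jointly cover the optimal policy: $\nu^\star(z)\le C\nu(z)$ for all $z$.
\item The initial policy satisfies $\E_{s\sim\nu^\star}\mathrm{KL}\big(\pi^\star(\cdot|s)\,\|\,\pi_{\theta^1}(\cdot|s)\big)\le\Lambda$, where $\Lambda>0$.
\end{enumerate}
\end{assumption}

Tabular softmax policies, and log-linear policies in linear MDPs, satisfy the first item with $\ea=0$. For a uniform initial policy, $\Lambda$ can be the logarithm of the number of actions. Throughout, we put
\begin{equation}
D=GW+\frac1{1-\gamma},\qquad \eta=\sqrt{\frac{2\Lambda}{MW^2K}},
\end{equation}
and $\tO$ hides factors logarithmic in the problem parameters and the failure probability.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:approx} hold, and let $\epsilon>0$ and $\delta\in(0,1)$. Run Algorithm \ref{alg} for
\begin{equation}
K=\left\lceil\frac{W^2\big(\sqrt{2M\Lambda}+3G\sqrt C\big)^2}{(1-\gamma)^2\epsilon^2}\right\rceil
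\end{equation}
rounds. There is a batch size $b=\big\lceil\tO\big(\frac{dKD^2}{NG^2W^2}\big)\big\rceil$ such that, with uploads of $\tO(d)$ bits and with probability at least $1-\delta$,
\begin{equation}
\frac1K\sum_{k=1}^K\big(J^\star-J(\theta^k)\big)\le\epsilon+\frac{\sqrt C\,\ea}{1-\gamma}.
\end{equation}
\end{theorem}

For exact NPG, the same regret lemma gives the same approximation term after $\frac{2W^2M\Lambda}{(1-\gamma)^2\epsilon^2}$ updates. With restarts, our additional factor $C$ in the number of rounds becomes $\log C$.

\begin{theorem}\label{thm:restart}
Let Assumptions \ref{as:smooth} and \ref{as:approx} hold, and suppose that $\alpha=(1-\gamma)\epsilon\in(0,1]$ satisfies $\alpha\ge\sqrt C\ea$. Run the variant \eqref{eq:anchor} with $\beta=\alpha/(36D^2)$ for
\begin{equation}
K=\left\lceil\frac{2W^2M\Lambda+36D^2(1+2\ln C)}{(1-\gamma)^2\epsilon^2}\right\rceil
\end{equation}
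rounds. There is a number of anchors $b=\big\lceil\tO\big(\frac{dCD^2}{N\alpha^2}\big)\big\rceil$ such that, with uploads of $\tO(d)$ bits, $\E[J^\star-J(\widehat\theta)]\le15\epsilon$.
\end{theorem}

\paragraph{Proof sketch.}
The regret lemma bounds $(1-\gamma)$ times the average optimality gap by $W\sqrt{2M\Lambda/K}+\E_{\nu^\star}[e_K]/K$. The rule \eqref{eq:rule} gives $\|e_K\|_\nu\le3GW\sqrt K+K\ea$, even when $m^k$ is known only to within $G^2W$. A martingale bound that is uniform in $\theta$ shows that the buffers achieve this accuracy, although the iterates depend on them. For Theorem \ref{thm:restart}, a capped exponential potential replaces the squared norm. Complete proofs are in Appendices \ref{ap:main} and \ref{ap:restart}.

\begin{table}[ht]
\centering
\caption{Cost per agent of global $\epsilon$-optimality, up to the approximation term, without Fisher non-degeneracy. Only the dependence on $d$, $N$ and $\epsilon$ is shown.}\label{tab}
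\begin{tabular}{lccc}
\toprule
& Rounds & Upload per round & Samples\\
\midrule
FedNPG & $\cO(\epsilon^{-2})$ & $\tO(d^2)$ & $\tO(\frac{d}{N\epsilon^4})$\\
FedNPG with an inner solver & $\cO(\epsilon^{-3})$ & $\tO(d)$ & $\tO(\frac{d}{N\epsilon^4})$\\
FedNPG-RF & $\cO(\epsilon^{-2})$ & $\tO(d)$ & $\tO(\frac{d}{N\epsilon^4})$\\
Any protocol (Theorem \ref{thm:lower}) & $\Omega(\epsilon^{-2})$ & $\mathrm{poly}(d)$ & unlimited\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} compares the methods. Its first two rows combine the analysis of \cite{agarwal} with standard bounds for least squares and accelerated gradient descent. In FedNPG-RF each agent uses $Kb$ samples, so the speedup is linear in $N$ until $b$ reaches one.

\section{Lower Bound}

We now allow arbitrary protocols. The dynamics, rewards and policy class are public. Each of two agents knows its own start distribution and its own $\nu_i$ exactly, and $J$ is the return from the average start distribution. In each round, each agent uploads $B$ bits. Local computation, randomness and the downlink are unrestricted. At the end, the server outputs a parameter $\widehat\theta$.

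\begin{theorem}\label{thm:lower}
There are universal constants $c,c'>0$ with the following property. Let $G,M,W>0$, let $B\ge1$ be an integer, let $0<\epsilon\le\frac{1}{10(1-\gamma)}$, and suppose that
\begin{equation}
T=\left\lfloor\frac{c\,W^2\min\{G^2,M\}}{(1-\gamma)^2\epsilon^2}\right\rfloor\ge2,\qquad d\ge c'\,T\log(TB).
\end{equation}
There are a policy class with $d$ parameters and a family of two-agent, two-action instances satisfying Assumptions \ref{as:smooth} and \ref{as:approx} with $\ea=0$, $C=2$ and $\Lambda=\ln2$, such that every protocol with fewer than $T/2$ rounds has $\E[J^\star-J(\widehat\theta)]>\epsilon$ on some instance of the family.
\end{theorem}

When $B$ is a fixed polynomial in $d$, a dimension of order $T\log T$ suffices. If $M\asymp G^2$ and $C,\Lambda$ are constants, Theorems \ref{thm:main} and \ref{thm:lower} therefore determine the round complexity in high dimension:
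\begin{equation}
\Theta\left(\frac{G^2W^2}{(1-\gamma)^2\epsilon^2}\right)\quad\text{for every upload length from }\tO(d)\text{ to }\mathrm{poly}(d).
\end{equation}
For general $C\ge2$ and $\Lambda\ge\ln2$, with $M\asymp G^2$ and $GW\ge\frac1{1-\gamma}$, Theorem \ref{thm:restart} is within a factor $\cO(\Lambda+\log C)$ of the lower bound.

\paragraph{Proof sketch.}
A hidden path of $T$ directions alternates between the two agents, and each of its edges lies among many decoys. We encode the edges in two smooth logits, one for each agent. The gradient of their sum is bounded away from zero, which yields Assumption \ref{as:approx}. Both logits can be large only at parameters that reveal the last direction of the path. An information argument shows that each message advances along the path by at most one edge. The complete proof is in Appendix \ref{ap:lower}.

\section{Conclusion \& Discussion}

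One vector per policy update retains the conditioning-free global guarantee of NPG, and the resulting number of rounds is optimal. The guarantee depends on the sum of the residuals, so the directions themselves do not have to be tracked.

\textbf{Limitations:} (1) Our assumptions are not comparable with those of \cite{lan}. We remove non-degeneracy, but use a fixed sampling distribution with approximation and coverage conditions. We do not know whether the density ratio $C$ can be replaced by the relative condition number of \cite{agarwal}. (2) Algorithm \ref{alg} passes over a growing buffer in every round; the restart variant has fixed memory. (3) We prove optimality for rounds, and not for samples or total bits. (4) The lower bound uses heterogeneous agents and requires the output to be a parameter of the given class. Special classes, such as log-linear policies, can admit faster methods. (5) We have not evaluated the algorithm experimentally.

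\appendix

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

All iterates lie in the ball $\Theta$ of radius $\eta KW$ around $\theta^1$. All residuals, exact or sampled, are at most $D$ in absolute value. We first restate the NPG regret lemma of \cite{agarwal} and include its short proof.

\begin{lemma}\label{lem:regret}
If $\theta^{k+1}=\theta^k+\eta y^k$ and $\|y^k\|\le W$ for all $k$, then
\begin{equation}
\frac{1-\gamma}{K}\sum_{k=1}^K\big(J^\star-J(\theta^k)\big)\le W\sqrt{\frac{2M\Lambda}{K}}+\frac{\E_{\nu^\star}[e_K]}{K}.
\end{equation}
\end{lemma}
\begin{proof}
By Assumption \ref{as:smooth}, $\log\pi_{\theta^{k+1}}-\log\pi_{\theta^k}\ge\eta\ip{\psi_k}{y^k}-M\eta^2W^2/2$ pointwise. Take expectations under $\nu^\star$ and sum over $k$. The left side telescopes to a difference of two KL divergences, which is at most $\Lambda$. Hence
\[
\frac1K\sum_k\E_{\nu^\star}\ip{\psi_k}{y^k}\le\frac{\Lambda}{\eta K}+\frac{\eta MW^2}{2}=W\sqrt{\frac{2M\Lambda}{K}}.
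\]
Now substitute $A_{\theta^k}=\ip{\psi_k}{y^k}+f_k$ into \eqref{eq:pdl}.
\end{proof}

The next lemma uses no relation between consecutive regression problems.

\begin{lemma}\label{lem:track}
If $\|\widehat m^k-m^k\|\le G^2W$ for all $k\le K$, then $\|e_K\|_\nu\le3GW\sqrt K+K\ea$.
\end{lemma}
\begin{proof}
Let $w^k$ be given by Assumption \ref{as:approx} at $\theta^k$, and put $p_k=\ip{\psi_k}{w^k-y^k}$. Then $\|f_k-p_k\|_\nu\le\ea$ and $\|p_k\|_\nu\le2GW$. The vector $y^k$ maximizes $\ip{\widehat m^k}{\cdot}$ over the ball of radius $W$, so
\begin{equation}\label{eq:aim}
\E_\nu[e_{k-1}p_k]=\ip{m^k}{w^k-y^k}\le\ip{m^k-\widehat m^k}{w^k-y^k}\le2G^2W^2 .
\end{equation}
Thus $\|e_{k-1}+p_k\|_\nu^2\le\|e_{k-1}\|_\nu^2+8G^2W^2$, and
\[
\|e_k\|_\nu\le\sqrt{\|e_{k-1}\|_\nu^2+9G^2W^2}+\ea .
\]
The claim follows by induction, using $\sqrt{(u+v)^2+t^2}\le\sqrt{u^2+t^2}+v$ for $v\ge0$.
\end{proof}

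\begin{proof}[Proof of Theorem \ref{thm:main}]
We verify the hypothesis of Lemma \ref{lem:track}. For a fixed $\theta\in\Theta$, let
\[
\Xi_k(\theta)=\frac1{Nb}\sum_{(z,\lambda)}\lambda\,\psi_\theta(z)-\E_\nu[e_k\psi_\theta],
\]
where the sum runs over all buffers after round $k$. Before rounding, $\widehat m^k-m^k=\Xi_{k-1}(\theta^k)$.

The pair $(\theta^j,y^j)$ is determined before the samples of round $j$ are drawn. A sample of agent $i$ in that round therefore has conditional mean $\E[\lambda\psi_\theta(z)]=\E_{\nu_i}[f_j\psi_\theta]$. Adding the samples one at a time makes $\Xi_k(\theta)$ a martingale with at most $KNb$ increments, each of norm at most $2DG/(Nb)$.

A martingale in a Hilbert space whose increments are bounded by $c_1,c_2,\dots$ ever reaches norm $t$ with probability at most $2\exp(-t^2/(2\sum_jc_j^2))$ \cite[Theorem 3.5]{pinelis}. Hence
\[
\Pr\Big[\max_{k\le K}\|\Xi_k(\theta)\|\ge\frac{G^2W}{3}\Big]\le2\exp\Big(-\frac{NbG^2W^2}{72KD^2}\Big).
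\]
Each $\Xi_k$ is $2KDM$-Lipschitz in $\theta$. The ball $\Theta$ has a net of radius $G^2W/(6KDM)$ whose size has logarithm $\tO(d)$. For the stated $b$, a union bound gives $\|\Xi_k(\theta)\|\le2G^2W/3$ for all $k\le K$ and all $\theta\in\Theta$, with probability at least $1-\delta$.

Round each coordinate of an upload to a multiple of $G^2W/(3\sqrt d)$. This adds at most $G^2W/3$ to the error. Since $\|\widehat m_i^k\|\le KDG$, it takes $\tO(d)$ bits. Lemma \ref{lem:track} now applies. Finally, $\E_{\nu^\star}[e_K]\le\|e_K\|_{\nu^\star}\le\sqrt C\|e_K\|_\nu$, so Lemma \ref{lem:regret} gives
\[
\frac{1-\gamma}{K}\sum_k\big(J^\star-J(\theta^k)\big)\le\frac{W\big(\sqrt{2M\Lambda}+3G\sqrt C\big)}{\sqrt K}+\sqrt C\ea.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:restart}}\label{ap:restart}

Let $\widehat\nu$ be the uniform distribution on the $Nb$ anchors, with repeated pairs treated as distinct anchors. Put $\omega=\nu^\star/\nu\in[0,C]$ and $\mathcal F=\{f_{\theta,y}:\theta\in\Theta,\ \|y\|\le W\}$.

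\begin{lemma}\label{lem:anchors}
For the stated $b$, with probability at least $1-\alpha$ we have $\E_{\widehat\nu}[\omega]\le2$ and, for all $f\in\mathcal F$,
\begin{equation}
\E_{\nu^\star}[f]\le\E_{\widehat\nu}[\omega f]+\alpha,\qquad
\|f\|_\nu\le\frac{\alpha}{\sqrt C}\ \Longrightarrow\ \|f\|_{\widehat\nu}\le\frac{3\alpha}{\sqrt C}.
\end{equation}
\end{lemma}
\begin{proof}
By the policy gradient theorem, $A_\theta(z)$ is $2G/(1-\gamma)^2$-Lipschitz in $\theta$. Together with Assumption \ref{as:smooth}, this shows that $\mathcal F$ contains a sup-norm net of radius $\alpha/(4\sqrt C)$ whose size has logarithm $\tO(d)$.

The anchors are independent and their average law is $\nu$. For fixed $f$, we have $|\omega f|\le CD$, $\E_\nu[\omega^2f^2]\le CD^2$ and $\E_\nu[f^4]\le D^2\|f\|_\nu^2$. By Bernstein's inequality, each of the inequalities
\[
\E_{\widehat\nu}[\omega]\le2,\qquad \E_{\nu^\star}[f]\le\E_{\widehat\nu}[\omega f]+\frac\alpha4,\qquad \|f\|_{\widehat\nu}^2\le2\|f\|_\nu^2+\frac{\alpha^2}{4C}
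\]
fails with probability at most $\exp(-\Omega(Nb\alpha^2/(CD^2)))$. Take a union bound over the net. Passing from the net to all of $\mathcal F$ adds at most $3\alpha/4$ to the second inequality. If $\|f\|_\nu\le\alpha/\sqrt C$, the third gives $\|f\|_{\widehat\nu}\le(\frac14+\frac{5\sqrt2}4+\frac12)\alpha/\sqrt C\le3\alpha/\sqrt C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restart}]
Condition on anchors that satisfy Lemma \ref{lem:anchors}. The uploads have norm at most $CG$, so $\tO(d)$ bits give a rounding error of at most $\alpha/(8W)$.

Let $\varphi(\lambda)=\min\{e^\lambda,C\}$ and $U(\lambda)=\int_{-\infty}^\lambda\varphi$. We have $\varphi(\lambda+t)\le e^t\varphi(\lambda)$ for $t\ge0$, and the reverse inequality for $t\le0$. Integrating gives
\begin{equation}\label{eq:U}
U(\lambda+t)-U(\lambda)\le\varphi(\lambda)(e^t-1)\le\varphi(\lambda)(t+t^2)\qquad(|t|\le1).
\end{equation}
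Let $\Psi_k=\E_{\widehat\nu}[U(\lambda_z)]$ after round $k$, so that $\Psi_0=1$. Fix a round $k$. Write $\varphi$ for the weights at its start, and put $Z=\E_{\widehat\nu}[\varphi]$. Each increment $t$ in \eqref{eq:anchor} satisfies $|t|\le6\beta D\le1$ and $t^2\le\beta\alpha$. Its conditional mean is $\beta(f_k(z)-5\alpha)$. By \eqref{eq:U},
\[
\E[\Psi_k-\Psi_{k-1}\mid\text{past}]\le\beta\big(\E_{\widehat\nu}[\varphi f_k]-4\alpha Z\big).
\]
Decompose $f_k=\ip{\psi_k}{w^k-y^k}+f_{\theta^k,w^k}$, with $w^k$ from Assumption \ref{as:approx}. The unrounded average upload is $\E_{\widehat\nu}[\varphi\psi_k]$. As in \eqref{eq:aim}, the first part therefore contributes at most $2W\cdot\alpha/(8W)=\alpha/4$. By Cauchy--Schwarz and Lemma \ref{lem:anchors}, the second contributes at most $\sqrt{CZ}\cdot3\alpha/\sqrt C$. Since $\frac14+3\sqrt Z-4Z\le1$ for all $Z\ge0$, we obtain $\E[\Psi_K]\le1+\beta\alpha K$.

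For $\omega\in[0,C]$, we have $\omega(\lambda-\ln C)\le C\max\{\lambda-\ln C,0\}\le U(\lambda)$. The final multipliers have means $\beta(\E[e_K(z)]-5\alpha K)$. Averaging over the anchors and using $\E_{\widehat\nu}[\omega]\le2$ gives
\[
\frac1K\,\E\big[\E_{\widehat\nu}[\omega e_K]\big]\le11\alpha+\frac{1+2\ln C}{\beta K}\le12\alpha .
\]
Apply Lemma \ref{lem:anchors} to each $f_k$ to get $\E\big[\E_{\nu^\star}[e_K]\big]/K\le13\alpha$. Lemma \ref{lem:regret} then gives $(1-\gamma)\E[J^\star-J(\widehat\theta)]\le14\alpha$. The remaining anchor sets have probability at most $\alpha$, and $(1-\gamma)(J^\star-J)\le1$ always. They add at most $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

\subsection{A hidden path}

Set $n=10^4T^3B$, $p=\lceil8\ln(200Tn^2)\rceil$ and $\mathcal V=\{\pm1/\sqrt p\}^p$. Draw $u_1,\dots,u_{T+1}\in\mathcal V$ and $I_1,\dots,I_T\in[n]$ independently and uniformly. For $1\le j\le T$, let $L_j$ be a list of $n$ pairs $(v,v')\in\mathcal V^2$, whose components we call the \emph{tail} and the \emph{head}. Entry $I_j$ of $L_j$ is $(u_j,u_{j+1})$, and all other entries are independent and uniform. The list $L_0$ consists of the single head $u_1$. Agent $i\in\{0,1\}$ receives the lists $L_j$ with $j\equiv i\pmod2$.

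The \emph{nodes of level $j$}, for $1\le j\le T$, are the heads of $L_{j-1}$ and the tails of $L_j$. They include $u_j$ twice. Call the input \emph{separated} if any two nodes of one level, other than these two copies, have inner product at most $1/2$. For a fixed unit vector $v$ and a uniform $u\in\mathcal V$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr[\ip uv>1/2]\le e^{-p/8}\le\frac1{200Tn^2}.
\end{equation}
Each level has at most $2n^2$ pairs of nodes, so the input is separated with probability at least $0.99$.

\begin{lemma}\label{lem:info}
A protocol with $K<T/2$ rounds outputs a unit vector $v$ with $\ip{u_T}{v}\ge0.95$ with probability at most $0.09$.
\end{lemma}
\begin{proof}
By averaging, fix the randomness of the protocol. Order the uploads as $\Pi_0,\dots,\Pi_{2K-1}$, where agent $t\bmod2$ sends $\Pi_t$. The server has no input, so $\Pi_t$ is a function of the sender's input $X$ and the prefix $\Pi_{<t}$. The inputs that produce a given prefix form a product set. Let $E$ be the sender's factor of that set.

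Put $Z_t=(u_1,\dots,u_{t+1},I_1,\dots,I_t)$, and let
\[
Y=\big(I_j,u_j,u_{j+1}\big)_{t<j\le T,\ j\equiv t\ (\mathrm{mod}\ 2)}
\]
describe the sender's later path entries. The two inputs are independent given $Z_T$. Hence the law of $\Pi_t$ given the prefix and $Z_T$ is the law of the sender's message given $X\in E$, $Z_t$ and $Y$. Call this law $q_Y$. Let $q$ be the law of the message given only $X\in E$ and $Z_t$. Laws conditioned on null events are defined arbitrarily.

Define an \emph{ideal} transcript by drawing each message from $q$. Its first $t+1$ messages depend on $Z_T$ only through $Z_t$. Since $2K<T$, the whole ideal transcript is independent of $u_T$. By \eqref{eq:hoeff}, an output computed from it succeeds with probability at most $0.01$. It remains to couple the real and ideal transcripts.

Fix $Z_t$ and a prefix, and let $\kappa=\Pr[X\in E\mid Z_t]$. Given $Z_t$, the entries of the sender's lists $L_j$ with $j>t$ are independent and uniform, and the indices in $Y$ are independent of $X$. Condition on an event $E'$ for $X$ that has probability $\kappa'$. This lowers the joint entropy of those entries by at most $\ln(1/\kappa')$. Shearer's inequality \cite{shearer} states that an independent random set of coordinates, containing each coordinate with probability $1/n$, carries on average at least a fraction $1/n$ of the joint entropy. The entries selected in $Y$ form such a set. Therefore
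\[
\mathrm{KL}\big(\mathrm{law}(Y\mid E')\,\|\,\mathrm{law}(Y)\big)\le\frac{\ln(1/\kappa')}{n}.
\]
Apply this to the part of $E$ that yields each possible message, and average over the message. This gives
\[
\mathrm{KL}\big(\mathrm{law}(\Pi_t,Y\mid E)\,\|\,q\otimes\mathrm{law}(Y)\big)\le\frac{\ln(1/\kappa)+B}{n}.
\]
Call the prefix \emph{typical} if $\kappa\ge2^{-TB}/(20T)$. For a typical prefix, the right side is at most $4TB/n$. By Pinsker's inequality, the two joint laws are within $\xi=\sqrt{2TB/n}$ in total variation, and so are their $Y$-marginals. Consequently $\E_Y\,\mathrm{TV}(q_Y,q)\le2\xi$ when $Y$ has its unconditioned law.

Draw $Z_T$, and couple the real and ideal messages maximally for as long as the prefixes agree. Given $Z_t$, each real prefix has probability at most its value of $\kappa$, and there are at most $2^{TB}$ prefixes. Thus the real transcript ever has an atypical prefix with probability at most $1/20$. In the ideal process, $Y$ is independent of $Z_t$ and the prefix. So the first disagreement occurs at step $t$, after a typical prefix, with probability at most $2\xi$. The transcripts therefore differ with probability at most $0.05+2T\xi\le0.08$.
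\end{proof}

\subsection{A smooth encoding with no stationary point}

Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Write $\chi_{a,b}(t)=\chi(\frac{t-a}{b-a})$. Define
\[
\varrho(r)=\int_{-\infty}^r\min\{\max\{t-1,0\},1\}\,dt,\qquad
\varrho_j(r)=\varrho(r)-\varrho(r-1)\ \ (j<T),\qquad \varrho_T=\varrho .
\]
Then $0\le\varrho_j'\le\varrho'$, $\varrho_j=\varrho$ on $[0,2]$, and $\varrho_j\le1$ for $j<T$. Fix a smooth, nondecreasing, $1$-Lipschitz function $h:\R\to[0,6]$ with bounded second derivative and $h(t)=3+t$ on $[-2,2]$. Put $\tau=10^{-6}$.

For $x\in\R^p$ with direction $\hat x=x/\|x\|$, define a \emph{ridge} and a \emph{gate}, both zero at $x=0$:
\[
R_{j,v}(x)=\varrho_j(\|x\|)\,\chi_{0.96,\,0.99}(\ip v{\hat x}),\qquad
\Gamma_v(x)=\chi_{1.5,\,2}(\|x\|)\,\chi_{0.90,\,0.93}(\ip v{\hat x}).
\]
For $\mathbf x=(x_1,\dots,x_T)\in(\R^p)^T$, the lists define the functions
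\begin{align*}
\Phi_0(\mathbf x)&=R_{1,u_1}(x_1)+\tau\big(h(\ip{u_1}{x_1})-3\big),\\
\Phi_j(\mathbf x)&=-\tfrac32\varrho(\|x_j\|)+\sum_{(v,v')\in L_j}\Big[R_{j,v}(x_j)+R_{j+1,v'}(x_{j+1})+\tau\,\Gamma_v(x_j)\,h(\ip{v'}{x_{j+1}})\Big],
\end{align*}
where the last two terms in the bracket are omitted for $j=T$. Let $F_i=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\Phi_j$, which agent $i$ knows, and let $F=F_0+F_1$. One ridge is too weak to overcome the penalty $\frac32\varrho$, while the two ridges at $u_j$ overcome it together. The gates pass a weak pull toward the next node.

\begin{lemma}\label{lem:geometry}
There is a universal $L\ge1$ such that, for every separated input:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $F_i(0)=0$, $\|\nabla F_i\|\le L\sqrt T$, and $\nabla F_i$ is $L$-Lipschitz.
\item $\|\nabla F(\mathbf x)\|\ge\tau/10$ for every $\mathbf x$.
\item $F(\mathbf x)\le3T$ unless $x_T\ne0$ and $\ip{u_T}{\hat x_T}\ge0.95$.
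\end{enumerate}
\end{lemma}
\begin{proof}
Distinct nodes of one level are at distance at least $1$. The cap $\{\hat x:\ip v{\hat x}\ge0.9\}$ has Euclidean radius $\sqrt{0.2}<1/2$. So the ridges and gates of distinct nodes of one level have disjoint supports.

(a) Ridges and gates vanish for $\|x\|\le1$. The functions $\varrho_j(r)/r$, $\varrho_j'$ and $\varrho_j''$ are bounded, and the first two derivatives of $\hat x$ have norms $\cO(1/\|x\|)$ and $\cO(1/\|x\|^2)$. Hence every term above has a bounded, Lipschitz gradient, with universal constants. By disjointness, the same holds for each $\Phi_j$. Each $F_i$ is a sum of at most $T$ functions $\Phi_j$ on disjoint blocks of variables, and each $\Phi_j$ vanishes at $0$.

(c) For $j<T$, the ridges in block $j$ sum to at most $2$. Each of the $T$ pulls contributes at most $6\tau\le1$. Outside the stated cone, at most one ridge in block $T$ is nonzero, and the penalty cancels it.

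(b) Call block $j$ \emph{solved} if $\|x_j\|\ge2$ and $\ip{u_j}{\hat x_j}\ge0.95$. Let $j$ be the first unsolved block, or $j=T$ if all blocks are solved. If $j>1$, the gate of $u_{j-1}$ equals $1$ and the other gates of that level vanish. As a function of $x=x_j$ alone, $F$ therefore equals a constant plus
\[
\sum_{v}R_{j,v}(x)-\tfrac32\varrho(\|x\|)+\tau h(\ip ux)+\tau\sum_vc_v\Gamma_v(x).
\]
Here $u=u_j$, the first sum runs over the nodes of level $j$ and counts $u$ twice, and the second runs over the tails of $L_j$. The coefficients $c_v$ lie in $[0,6]$ and are zero for $j=T$.

Let $r=\|x\|$. If $r\le1$, the gradient is $\tau u$. Otherwise put $t=\ip u{\hat x}$. Let $\partial_r$ be the derivative along $\hat x$. For $|t|<1$, let $\partial_\perp$ be the derivative along the unit vector $(u-t\hat x)/\sqrt{1-t^2}$, so that $\partial_\perp r=0$ and $\partial_\perp t=\sqrt{1-t^2}/r$. There are four cases.

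\emph{Case 1: $t\ge0.95$ and $r<2$.} Only the ridges and gate of $u$ can be active, and $h$ is linear. If $t\ge0.99$, then $\partial_rF\ge\frac12\varrho'(r)+0.99\tau$. If $t<0.99$, every term is nondecreasing in $t$ at fixed $r$, so $\partial_\perp F\ge\tau\sqrt{1-t^2}\ge\tau/10$.

\emph{Case 2: $t<0.95$ and $r\ge1+40\tau$.} At most one ridge and one gate are active. Since $\chi_{1.5,2}'\le3$,
\[
\partial_rF\le-\tfrac12\varrho'(r)+\tau+18\tau\le-\tau .
\]

\emph{Case 3: $t<0.95$ and $r<1+40\tau$.} The gates vanish, at most one ridge is active, and $h$ is linear. If $t\le-1/2$, then $\partial_rF\le-\tau/2$. Otherwise $\sqrt{1-t^2}\ge0.3$. Since $\chi_{0.96,0.99}'\le50$ and $\varrho(r)\le(40\tau)^2/2$,
\[
\partial_\perp F\ge0.3\tau-25(40\tau)^2\ge\tau/10 .
\]

\emph{Case 4: $t\ge0.95$ and $r\ge2$.} Block $j$ is solved, so $j=T$. Up to a constant, $F=\varrho(r)\big(2\chi_{0.96,0.99}(t)-\frac32\big)+\tau h(rt)$. If $\chi_{0.96,0.99}(t)\notin[\frac58,\frac78]$, then $|\partial_rF|\ge\frac14-\tau$. Otherwise $t<0.99$ and $\chi_{0.96,0.99}'(t)\ge33$, because $\chi'\ge1$ wherever $\chi\in[\frac58,\frac78]$. As $\varrho(r)/r\ge\frac14$, we get $\partial_\perp F\ge\frac12\cdot33\cdot0.14>1$.
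\end{proof}

\subsection{The MDP}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A state consists of an index $i\in\{0,1\}$ and a collection of lists that agent $i$ can receive in a separated input. Every state is absorbing. There are two actions, $1$ and $0$, with rewards $\Delta=10(1-\gamma)\epsilon\le1$ and $0$. Let $g=\min\{G,\sqrt M\}$. The parameter is $\theta=(\mathbf x,\zeta)\in\R^{pT}\times\R$, padded to dimension $d$ with unused coordinates. This is possible because $pT+1=\cO(T\log(TB))$. At a state with index $i$, the policy chooses action $1$ with probability $1/(1+e^{-\ell_i(\theta)})$, where
\begin{equation}
\ell_i(\theta)=\frac{F_i(g\sqrt T\,\mathbf x)}{4LT}+(-1)^i\frac{g\zeta}{4}
\end{equation}
and $F_i$ is built from the lists in that state. All of this is public. In the instance given by a separated input, agent $i$ starts at the state that contains its lists, and $\nu_i$ pairs this state with a uniform action. Thus $C=2$. At $\theta^1=0$ the policy is uniform, so $\Lambda=\ln2$.

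\emph{Assumption \ref{as:smooth}.} By Lemma \ref{lem:geometry}(a), $\|\nabla_{\mathbf x}\ell_i\|\le g/4$, $\|\nabla\ell_i\|\le g/2$, and $\nabla\ell_i$ is $g^2/4$-Lipschitz. The score and advantage are
\begin{equation}\label{eq:score}
\psi_\theta(s,a)=\big(a-\pi_\theta(1|s)\big)\nabla\ell_i(\theta),\qquad A_\theta(s,a)=\big(a-\pi_\theta(1|s)\big)\Delta .
\end{equation}
So the score has norm at most $g\le G$ and Lipschitz constant at most $g^2/4+g^2/16\le M$.

\emph{Assumption \ref{as:approx}.} Fix $\theta$ and let $\mathbf v=\nabla_{\mathbf x}(\ell_0+\ell_1)$. By Lemma \ref{lem:geometry}(b), $\|\mathbf v\|\ge g\tau/(40L\sqrt T)$. Define $w=(w_{\mathbf x},w_\zeta)$ by
\[
w_{\mathbf x}=\frac{2\Delta\,\mathbf v}{\|\mathbf v\|^2},\qquad w_\zeta=\frac2g\,\ip{\nabla_{\mathbf x}(\ell_1-\ell_0)}{w_{\mathbf x}} .
\]
Then $\ip{\nabla\ell_0}{w}=\ip{\nabla\ell_1}{w}=\Delta$. By \eqref{eq:score}, $f_{\theta,w}$ vanishes on the support of $\nu$. Moreover $|w_\zeta|\le\|w_{\mathbf x}\|$, so
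\[
\|w\|\le\frac{3\Delta}{\|\mathbf v\|}\le\frac{1200L\sqrt T(1-\gamma)\epsilon}{g\tau}\le W
\]
for $c=(\tau/(1200L))^2$.

\emph{The optimality gap.} Consider a protocol with fewer than $T/2$ rounds, and extend its message functions arbitrarily to inputs that are not separated. By Lemma \ref{lem:info}, with probability at least $0.9$ the input is separated and the last block of the output is zero or has $\ip{u_T}{\hat x_T}<0.95$. In that event, Lemma \ref{lem:geometry}(c) gives $\ell_0+\ell_1\le1$. One of the two logits is then at most $1/2$, so action $0$ has probability at least $1/3$ at the corresponding state. Therefore $J^\star-J(\widehat\theta)\ge\frac{\Delta}{6(1-\gamma)}=\frac53\epsilon$. Averaged over separated inputs, the expected gap is at least $0.9\cdot\frac53\epsilon>\epsilon$. Hence it exceeds $\epsilon$ on some instance.
\end{proof}

\end{document}
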